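# A SHORT CONVERGENCE PROOF FOR OVERLAPPING DOMAIN DECOMPOSITION IN TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating and parallel overlapping domain decomposition methods of Langer and Gaspoz for total variation denoising are considered. Their convergence theorem asserts that, for a Lipschitz partition of unity, the iterates tend strongly in $L^2$ to the global minimizer if certain auxiliary sequences are bounded. A short, elementary proof is given which does not need this boundedness. For two subdomains both methods are handled by summing one inequality, obtained by expanding a square. The same sum shows that the errors are square summable and that the auxiliary sequences are always bounded. No dual solution is constructed and no weak limit is taken. A second short argument gives strong convergence for any finite number of subdomains.

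**Key words.** domain decomposition, total variation minimization, convergence analysis, Dykstra's algorithm

**AMS subject classifications.** 68U10, 49M27, 65K10

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be open and bounded with Lipschitz boundary, and let $\alpha>0$. The model of Rudin, Osher and Fatemi [19] restores a noisy image $g\in L^2(\Omega)$ by solving

$$
\min_{u\in L^2(\Omega)}\Big\{J(u):=\frac12\|u-g\|_{L^2(\Omega)}^2+R(u)\Big\},\qquad R(u):=\alpha\int_\Omega|Du|=\sup_{\mathbf p\in P}\int_\Omega u\operatorname{div}\mathbf p\,dx. \tag{1.1}
$$

Here $P$ is the set of *test fields*, that is, of compactly supported $\mathbf p\in C^1(\Omega,\mathbb R^2)$ with $|\mathbf p|_{\ell^2}\le\alpha$.

Convergent domain decomposition methods for (1.1) have mostly been derived from its predual problem. In [11] the discrete predual problem is split without overlap, and in [14] this splitting is turned into a primal method. Overlapping predual methods are analyzed in function space, with rates, in [8, 10]. Starting from [8], Langer and Gaspoz [13] obtain an alternating and a parallel method for the primal problem, whose subproblems are weighted denoising problems with data $f_i^n$. Unlike the methods of [8, 10], these do not split the dual variable anew in each sweep.

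The main result of [13] is that the iterates converge strongly in $L^2(\Omega)$ to the minimizer of (1.1), provided the sequences $(f_i^n)_n$ are bounded in $L^2(\Omega)$. It is stated for two subdomains in [13, Theorems 2.8 and 2.12], and the extension to more subdomains is indicated in [13, Section 2.5]. The proof first establishes Fenchel duality for degenerate weights by means of density results in $H_0(\operatorname{div},\Omega)$. Then, for each method separately, it extracts weakly convergent subsequences of dual fields, identifies their limits, passes to the limit in variational inequalities, and upgrades weak to strong convergence.

Another route leads through Dykstra's algorithm [5, 9]. With two subdomains and zero initial values, the alternating method is the Dykstra-like algorithm of Bauschke and Combettes. Its strong convergence without the boundedness assumption can therefore be deduced from [2, Theorem 3.3], which is the closest earlier result. That theorem concerns general convex functionals and builds on the asymptotic theory of compositions of two resolvents [3]. Sums of more than two functionals are treated in finite dimensions in [16], and the relation to subspace correction is developed in [12, 17].

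In this paper we prove the theorem of [13] directly, without the boundedness assumption. For two subdomains we compare each local solve with one fixed test field $\mathbf p$. Expanding a square gives an inequality that telescopes along either method. In the resulting finite sum we let $g+\operatorname{div}\mathbf p$ tend in norm to the minimizer, and obtain a bound on the sum of the squared errors. Thus the limit is taken in the comparison function, and cluster points of the iterates never have to be studied. We need neither the space $H_0(\operatorname{div},\Omega)$, nor the Fenchel duality theorem, nor a dual solution or a fixed point of the iteration, nor any convergence theorem for splitting methods.

Several ingredients are known. The description of the minimizer as a projection is that of Chambolle [6], and the splitting $\mathbf p=\sum_i\theta_i\mathbf p$ comes from [8, 13]. Telescoping squared distances is a standard device for resolvents [3], proximal gradient steps [4] and two-block minimization [7], and our Lemma 2.3 is an inequality of this family. What we add is a choice of comparison points that serves both methods and stays bounded in the limit. For more than two subdomains we borrow the growth argument of Boyle and Dykstra [5], in the form found in [9, 16]. For Dykstra's projection algorithm, weak compactness was removed by proof mining in [18].

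Section 2 contains the algorithms and all proofs, and Section 3 a brief conclusion.

## 2. Convergence of the Domain Decomposition Algorithms

### 2.1. Basic terminology

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. As in [13], a decomposition of $\Omega$ into $M$ overlapping subdomains $\Omega_i$ comes with functions $\theta_i\in H^1(\Omega)\cap C(\overline\Omega)$ such that

$$
\theta_i\ge0,\qquad \sum_{i=1}^M\theta_i=1,\qquad \operatorname{supp}\theta_i\subset\overline\Omega_i,\qquad \nabla\theta_i\in L^\infty(\Omega,\mathbb R^2).
$$

These properties are assumed throughout.

For $u\in L^2(\Omega)$ the variation $|Du|$ is a Borel measure, possibly infinite. Its value on an open set $U$ is the supremum of $(u,\operatorname{div}\mathbf q)$ over all $C^1$ fields $\mathbf q$ with compact support in $U$ and $|\mathbf q|_{\ell^2}\le1$; see [1, Section 3.1]. We set

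$$
R_i(u):=\alpha\int_\Omega\theta_i|Du|=\alpha\int_0^1|Du|\big(\{x\in\Omega:\theta_i(x)>t\}\big)\,dt .
$$

Then $\sum_iR_i=R$. The second expression shows that $R_i$ is subadditive, positively homogeneous and, by Fatou's lemma, lower semicontinuous on $L^2(\Omega)$. A proper, convex, lower semicontinuous functional on a Hilbert space has a unique proximal point for every datum [15]. Hence the local solution operators

$$
S_i(f):=\operatorname*{arg\,min}_{u\in L^2(\Omega)}\ \frac12\|u-f\|^2+R_i(u),\qquad f\in L^2(\Omega),
$$

are well defined. We also use the projection theorem: a nonempty closed convex subset of a Hilbert space has a unique element $x$ of least norm, and $(x,y-x)\ge0$ for all its elements $y$.

### 2.2. Preliminaries

We record the optimality conditions of the local problems and of the global problem. They involve the convex sets

$$
C_i:=\{z\in L^2(\Omega):(z,\varphi)\ge-R_i(\varphi)\ \text{ for all }\varphi\in L^2(\Omega)\},
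$$

each of which contains $0$, and the convex sets

$$
A:=g+C_1+\dots+C_M,\qquad W:=\{g+\operatorname{div}\mathbf p:\mathbf p\in P\}.
$$

**Lemma 2.1.**

(a) *If $\mathbf p\in P$, then $\operatorname{div}(\theta_i\mathbf p)\in C_i$.*

(b) *If $u=S_i(f)$, then $u-f\in C_i$, and $(u,u-f-z)\le0$ for all $z\in C_i$.*

*Proof.* (a) Let $R_i(\varphi)<\infty$ and $\varepsilon>0$. Then $\varphi$ has bounded variation in the open set $\Omega\cap\{\theta_i>\varepsilon/2\}$. The Lipschitz field $\mathbf q_\varepsilon:=(\theta_i-\varepsilon)^+\mathbf p$ has compact support in this set, and $|\mathbf q_\varepsilon|_{\ell^2}\le\alpha\theta_i$. Integration by parts gives $(\operatorname{div}\mathbf q_\varepsilon,\varphi)\ge-R_i(\varphi)$. As $\varepsilon\to0$ we have $\operatorname{div}\mathbf q_\varepsilon\to\operatorname{div}(\theta_i\mathbf p)$ in $L^2(\Omega)$, since $\nabla\theta_i=0$ a.e. on $\{\theta_i=0\}$.

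(b) Compare $u$ with $u+t\varphi$, use $R_i(u+t\varphi)\le R_i(u)+tR_i(\varphi)$, and let $t\downarrow0$. This gives $(u-f,\varphi)\ge-R_i(\varphi)$. Further, the function $t\mapsto\frac12\|tu-f\|^2+tR_i(u)$ on $(0,\infty)$ is minimal at $t=1$. Hence $(u-f,u)=-R_i(u)\le(z,u)$ for $z\in C_i$. $\square$

**Lemma 2.2.** *The element $u^*$ of least norm in the $L^2$-closure $\overline W$ is the unique minimizer of (1.1), and*

$$
\|u-u^*\|^2\le(u,u-u^*)\le\|u\|^2-\|u^*\|^2\qquad\text{for all }u\in A. \tag{2.1}
$$

*Proof.* Since $P=-P$, the definition of $R$ reads $R(\varphi)=\sup_{w\in\overline W}(g-w,\varphi)$. By the projection theorem, for $\varphi=u^*$ the supremum is attained at $w=u^*$. Thus $R(\varphi)\ge(g-u^*,\varphi)$ for all $\varphi$, with equality for $\varphi=u^*$. It follows that $J(\varphi)-J(u^*)\ge\frac12\|\varphi-u^*\|^2$, which proves the first claim. For $u\in A$ we have

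$$
(u,u^*)\ge(g,u^*)-\sum_iR_i(u^*)=(g,u^*)-R(u^*)=\|u^*\|^2,
$$

and each inequality in (2.1) is a rearrangement of this one. $\square$

### 2.3. Alternating algorithm

Let $M=2$. The first method is [13, Algorithm 2.2].

> **Algorithm 2.1** (alternating version). Choose $u_2^0\in L^2(\Omega)$ and set $f_2^0=0$. For $n=0,1,2,\dots$ compute
> $$
> \begin{aligned}
> f_1^{n+1}&=u_2^n-f_2^n+g, & u_1^{n+1}&=S_1(f_1^{n+1}),\\
> f_2^{n+1}&=u_1^{n+1}-f_1^{n+1}+g,\qquad & u_2^{n+1}&=S_2(f_2^{n+1}),\qquad u^{n+1}=u_2^{n+1}.
> \end{aligned}
> $$

Each half step replaces a datum $f$ by $S_i(f)-f+g$. The next lemma estimates this map.

**Lemma 2.3.** *For $\mathbf p\in P$ put $w:=g+\operatorname{div}\mathbf p$ and $h_i:=\frac12w-\operatorname{div}(\theta_i\mathbf p)$. If $\{i,j\}=\{1,2\}$, $f\in L^2(\Omega)$ and $u=S_i(f)$, then*

$$
(u,u-w)+\|(u-f+g)-h_j\|^2\le\|f-h_i\|^2. \tag{2.2}
$$

*Proof.* Since $h_1+h_2=g$, we have $(u-f+g)-h_j=u-(f-h_i)$. So the left-hand side minus the right-hand side equals

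$$
(u,u-w)+\|u\|^2-2(u,f-h_i)=2\big(u,\,u-f-\operatorname{div}(\theta_i\mathbf p)\big),
$$

which is nonpositive by Lemma 2.1. $\square$

Below, "$w\to u^*$" means that $\mathbf p$ runs through a sequence in $P$ along which $\|w-u^*\|\to0$. Such a sequence exists because $u^*\in\overline W$. The points $h_i$ stay bounded along it. Indeed, the product rule gives

$$
h_i=\big(\tfrac12-\theta_i\big)w+\theta_ig-\nabla\theta_i\cdot\mathbf p,
$$

and $\|u^*\|\le\|g\|$ because $g\in W$. Since $\nabla\theta_2=-\nabla\theta_1$, we obtain

$$
\limsup_{w\to u^*}\|h_i\|\le B:=\tfrac32\|g\|+\alpha\|\nabla\theta_1\|,\qquad i=1,2. \tag{2.3}
$$

**Theorem 2.4.** *The iterates of Algorithm 2.1 satisfy $\sum_n\|u_i^n-u^*\|^2<\infty$ for $i=1,2$. In particular, $(u^n)_n$ converges strongly in $L^2(\Omega)$ to the unique minimizer of (1.1). Moreover, $(f_1^n)_n$ and $(f_2^n)_n$ are bounded in $L^2(\Omega)$.*

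*Proof.* Summing (2.2) over the half steps $f_1^n\mapsto f_2^n\mapsto f_1^{n+1}$, $n=2,\dots,N$, gives

$$
\sum_{n=2}^N\sum_{i=1}^2(u_i^n,u_i^n-w)+\|f_1^{N+1}-h_1\|^2\le\|f_1^2-h_1\|^2. \tag{2.4}
$$

For $n\ge2$ and $\{i,j\}=\{1,2\}$, Lemma 2.1(b) shows that $f_i^n\in g+C_j$ and $u_i^n-f_i^n\in C_i$, so $u_i^n\in A$. Keep $N$ fixed and let $w\to u^*$ in (2.4). By (2.1) and (2.3),

$$
\sum_{n=2}^N\sum_{i=1}^2\|u_i^n-u^*\|^2\le\big(\|f_1^2\|+B\big)^2,\qquad \|f_1^{N+1}\|\le\|f_1^2\|+2B.
$$

These bounds do not depend on $N$. Consequently $f_2^n=u_1^n-f_1^n+g$ is bounded too. $\square$

This contains [13, Theorem 2.8 and Corollary 2.10] and shows that their hypothesis always holds.

### 2.4. Parallel algorithm

Let again $M=2$. The second method is [13, Algorithm 2.3].

> **Algorithm 2.2** (parallel version). Set $v_1^0=v_2^0=0$. For $n=0,1,2,\dots$ and $\{i,j\}=\{1,2\}$ compute
> $$
> f_i^{n+1}=v_j^n+g,\qquad u_i^{n+1}=S_i(f_i^{n+1}),\qquad v_i^{n+1}=\tfrac12\big(v_i^n+u_i^{n+1}-f_i^{n+1}\big),
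> $$
> and set $u^{n+1}=g+v_1^{n+1}+v_2^{n+1}=\frac12(u_1^{n+1}+u_2^{n+1})$.

**Theorem 2.5.** *The iterates of Algorithm 2.2 satisfy*

$$
\sum_{n\ge1}\sum_{i=1}^2\|u_i^n-u^*\|^2\le4B^2\qquad\text{and}\qquad\|f_i^n\|\le3B\quad(n\ge1,\ i=1,2).
$$

*In particular, $(u^n)_n$ converges strongly in $L^2(\Omega)$ to the unique minimizer of (1.1).*

*Proof.* For $n\ge1$ the updates give $f_j^{n+1}=\frac12f_j^n+\frac12(u_i^n-f_i^n+g)$. By the convexity of $\|\cdot\|^2$ and (2.2),

$$
(u_i^n,u_i^n-w)+2\|f_j^{n+1}-h_j\|^2\le\|f_j^n-h_j\|^2+\|f_i^n-h_i\|^2.
$$

We sum over both choices of $(i,j)$ and over $n=1,\dots,N$. As $f_i^1-h_i=g-h_i=h_j$, the result is

$$
\sum_{n=1}^N\sum_{i=1}^2(u_i^n,u_i^n-w)+2\sum_{i=1}^2\|f_i^{N+1}-h_i\|^2\le2\|h_1\|^2+2\|h_2\|^2. \tag{2.5}
$$

By Lemma 2.1(b) and induction, $v_i^n$ lies in the convex set $C_i$. Hence $u_i^n=g+v_j^{n-1}+(u_i^n-f_i^n)\in A$. Letting $w\to u^*$ in (2.5) and using (2.1) and (2.3) yields both bounds. $\square$

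This contains [13, Theorem 2.12], whose hypothesis therefore always holds as well.

### 2.5. Multi-subdomain

For arbitrary $M\in\mathbb N$ we write [13, Algorithms 2.4 and 2.5] in a common form. In the alternating case $v_i^n$ stands for $u_i^n-f_i^n$.

> **Algorithm 2.3** (multi-subdomain versions). In the alternating case let $\tau=1$ and choose $v_i^0\in L^2(\Omega)$. In the parallel case let $\tau=1/M$ and $v_i^0=0$. For $n=0,1,2,\dots$ and $i=1,\dots,M$ compute
> $$
> f_i^{n+1}=\begin{cases}g+\sum_{j<i}v_j^{n+1}+\sum_{j>i}v_j^n&\text{(alternating)},\\[2pt] g+\sum_{j\ne i}v_j^n&\text{(parallel)},\end{cases}
> $$
> $$
> u_i^{n+1}=S_i(f_i^{n+1}),\qquad v_i^{n+1}=(1-\tau)v_i^n+\tau\big(u_i^{n+1}-f_i^{n+1}\big).
> $$
> The global iterates are $u^n=g+\sum_iv_i^n$, $n\ge0$.

Lemma 2.3 is specific to two subdomains. In its place we use the observation, going back to [5], that the auxiliary variables grow at most like $\sqrt n$ and that such growth is harmless.

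**Theorem 2.6.** *For both versions of Algorithm 2.3, the sequences $(u^n)_n$ and $(u_i^n)_n$, $i=1,\dots,M$, converge strongly in $L^2(\Omega)$ to the unique minimizer of (1.1).*

*Proof.* Discarding the first sweep in the alternating case if necessary, we may assume $v_i^0\in C_i$. By Lemma 2.1(b) we then have $v_i^n\in C_i$ and $u^n\in A$ for all $n$. Put

$$
s_i^n:=u_i^{n+1}-f_i^{n+1},\qquad d_i^n:=s_i^n-v_i^n,\qquad\delta_n:=\sum_i\|d_i^n\|,
$$

so that $v_i^{n+1}=v_i^n+\tau d_i^n$. In the alternating case $u_i^{n+1}=u^n+\sum_{j\le i}d_j^n$ and $u^{n+1}=u_M^{n+1}$. In the parallel case $u_i^{n+1}=u^n+d_i^n$ and $u^{n+1}=\frac1M\sum_iu_i^{n+1}$. In both cases $\|u_i^{n+1}-u^n\|\le\delta_n$, and Lemma 2.1(b) reads

$$
(u_i^{n+1},s_i^n-z)\le0\qquad\text{for all }z\in C_i. \tag{2.6}
$$

First take $z=v_i^n$ in (2.6). This gives $\|u_i^{n+1}\|^2+\|d_i^n\|^2\le\|u_i^{n+1}-d_i^n\|^2$. Summing over $i$ in the alternating case, and averaging over $i$ in the parallel case, we get

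$$
\|u^{n+1}\|^2+\tau\sum_i\|d_i^n\|^2\le\|u^n\|^2. \tag{2.7}
$$

So $\|u^n\|$ decreases to a limit $\ell$, and $\sum_n\delta_n^2<\infty$. It follows that $\liminf_n\sqrt n\,\delta_n=0$ and, by the Cauchy–Schwarz inequality, that $\|s_i^n\|\le\|v_i^0\|+\sum_{k\le n}\delta_k=O(\sqrt n)$.

Next fix $w=g+\operatorname{div}\mathbf p\in W$ and take $z=z_i:=\operatorname{div}(\theta_i\mathbf p)$ in (2.6). Since $u^n-w=\sum_i(s_i^n-z_i-d_i^n)$, we obtain

$$
\tfrac12\big(\ell^2-\|w\|^2\big)\le(u^n,u^n-w)\le\sum_i\Big[(u^n-u_i^{n+1},s_i^n-z_i)-(u^n,d_i^n)\Big]\le c\sqrt n\,\delta_n
$$

for $n\ge1$, with $c$ independent of $n$. Hence $\ell\le\|w\|$ for every $w\in W$, and so $\ell\le\|u^*\|$. By (2.1), $\limsup_n\|u^n-u^*\|^2\le\ell^2-\|u^*\|^2\le0$. As $\delta_n\to0$, also $u_i^n\to u^*$. $\square$

For two subdomains, the monotonicity (2.7) turns the earlier sums into a rate.

**Corollary 2.7.** *For Algorithm 2.1 with $u_2^0=0$, and for Algorithm 2.2,*

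$$
\|u^N-u^*\|\le\frac{3\|g\|+2\alpha\|\nabla\theta_1\|}{\sqrt N},\qquad N\ge1.
$$

*Proof.* Both are instances of Algorithm 2.3 with $M=2$ and $v_i^0=0\in C_i$. Thus (2.7) holds from the start, and $u^n,u_i^n\in A$ for all $n\ge1$. We may begin the sum in (2.4) at $n=1$, with right-hand side $\|g-h_1\|^2=\|h_2\|^2$. Let $w\to u^*$ there and in (2.5). Since $u\mapsto(u,u-u^*)$ is convex and nonnegative on $A$, both methods satisfy $\sum_{n=1}^N(u^n,u^n-u^*)\le2B^2$. By (2.1) and (2.7),

$$
N\|u^N-u^*\|^2\le\sum_{n=1}^N\big(\|u^n\|^2-\|u^*\|^2\big)\le2\sum_{n=1}^N(u^n,u^n-u^*)\le4B^2.\qquad\square
$$

## 3. Conclusion

For two subdomains and a Lipschitz partition of unity, the strong convergence of both methods of [13] follows by summing the single inequality (2.2). The boundedness assumed in [13] comes out of the same sum. For more subdomains strong convergence also holds without that assumption, although in this case we prove neither a rate nor the boundedness of $(f_i^n)_n$.

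## REFERENCES

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] H. H. Bauschke and P. L. Combettes. A Dykstra-like algorithm for two monotone operators. *Pacific J. Optim.*, 4:383–391, 2008.

[3] H. H. Bauschke, P. L. Combettes, and S. Reich. The asymptotic behavior of the composition of two resolvents. *Nonlinear Anal.*, 60:283–301, 2005.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2:183–202, 2009.

[5] J. P. Boyle and R. L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In *Advances in Order Restricted Statistical Inference*, pages 28–47. Springer, 1986.

[6] A. Chambolle. An algorithm for total variation minimization and applications. *J. Math. Imaging Vision*, 20:89–97, 2004.

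[7] A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.*, 1:29–54, 2015.

[8] H. Chang, X.-C. Tai, L.-L. Wang, and D. Yang. Convergence rate of overlapping domain decomposition methods for the Rudin–Osher–Fatemi model based on a dual formulation. *SIAM J. Imaging Sci.*, 8:564–591, 2015.

[9] N. Gaffke and R. Mathar. A cyclic projection algorithm via duality. *Metrika*, 36:29–54, 1989.

[10] S. Hilb and A. Langer. A general decomposition method for a convex problem related to total variation minimization. *SMAI J. Comput. Math.*, 11:693–726, 2025.

[11] M. Hintermüller and A. Langer. Non-overlapping domain decomposition methods for dual total variation based image denoising. *J. Sci. Comput.*, 62:456–481, 2015.

[12] B. Jiang, J. Park, and J. Xu. Subspace correction as a general framework for convex optimization algorithms. arXiv:2505.09765.

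[13] A. Langer and F. Gaspoz. Overlapping domain decomposition methods for total variation denoising. *SIAM J. Numer. Anal.*, 57:1411–1444, 2019. Statement numbers refer to the preprint version.

[14] C.-O. Lee and C. Nam. Primal domain decomposition methods for the total variation minimization, based on dual decomposition. *SIAM J. Sci. Comput.*, 39:B403–B423, 2017.

[15] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

[16] C. H. J. Pang. Dykstra splitting and an approximate proximal point algorithm for minimizing the sum of convex functions. arXiv:1709.09499.

[17] J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.

[18] P. Pinto. On the finitary content of Dykstra's cyclic projections algorithm. arXiv:2306.09791.

[19] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.
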